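\documentclass[prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Dv}{\mathcal{D}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Learning quantum functions without exponential error amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Function tensor cross interpolation learns a quantum function of $L$ rotation angles by compressing its values on a random product grid into a matrix product state, and then inverting the local design matrices. The known guarantee for this inversion lets the error per grid entry grow exponentially with $L$. We reduce this growth to linear. For dictionaries with $D$ frequencies, and with $D$ times a polylogarithmic number of random points per angle, any approximation of the grid values with bond dimension $\chi$ and root-mean-square error $\eps$ can be turned into an approximation of the function with error $O(L\chi\eps)$. The method inserts one damping matrix on each bond. It makes no further queries, keeps the bond dimension, and assumes nothing about the rank or conditioning of the target. We also show that the undamped inversion can amplify errors almost exponentially on every grid of this size, and that on random grids no method can beat our bound by more than $\sqrt L$ times logarithmic factors.
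\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Expectation values of parametrized circuits and of Trotterized dynamics are functions of classical control parameters. A compact classical description of such a \textit{quantum function} lets one evaluate it without returning to the device. Shin, Sweke and Eisert~\cite{SSE} recently proposed \textit{function tensor cross interpolation} (FTCI) for finding such descriptions. The algorithm picks $M$ auxiliary angles for each of $L$ gates and uses tensor cross interpolation (TCI)~\cite{TCI} to approximate the resulting $M^L$ function values by a matrix product state (MPS). It then applies a pseudoinverse on each leg to obtain Fourier coefficients.

Their main theorem bounds the effect of this last step. For dictionaries with $D$ frequencies, $M=O(D\log(DL))$ random angles make the coefficient error smaller than the Euclidean error on the grid. The latter, however, is a sum over $M^L$ entries, whereas shot noise and interpolation tolerances set the error \textit{per entry}. In those units the bound contains a factor exponential in $L$. The best known point sets remove this factor with order $DL^2$ angles per gate~\cite{BSS,CDKU}, or with order $D^2$ weighted angles~\cite{BKPSU}. This leads to the following question:

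\begin{center}
\textit{Can a quantum function be recovered stably when each gate is probed at only about as many angles as it has frequencies?}
\end{center}

In this work we show that it can. The exponentially amplified directions depend on the grid, and a bounded function chosen before the grid has little weight in them. We make this precise, and show that these directions can be suppressed by a single sweep along the MPS.

We fix the setting in Section~\ref{sec:setting} and introduce the \textit{damped inversion} in Section~\ref{sec:damped}. Section~\ref{sec:error} contains our main result, an inversion-error bound that is linear in $L$. In Section~\ref{sec:limits} we give two lower bounds, and in Section~\ref{sec:comparison} we relate our results to earlier work. The longer proofs are in the appendices.

\section{Quantum functions on random grids}\label{sec:setting}

\subsection{Function dictionaries and sampling distributions}

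Let $L\geq2$. For each $k\in[L]$, take distinct positive frequencies $\omega^{(k)}_1,\dots,\omega^{(k)}_{D^{(k)}}$, with $1\le D^{(k)}\le D$, and form the unit vector
\begin{equation}
\mathbf\Phi^{(k)}(t)=\frac{1}{\sqrt{D^{(k)}+1}}\bigl(1,\cos\omega^{(k)}_1t,\sin\omega^{(k)}_1t,\dots,\cos\omega^{(k)}_{D^{(k)}}t,\sin\omega^{(k)}_{D^{(k)}}t\bigr)^\top .
\end{equation}
Let $\T_k$ be the real span of its entries, and let $\T=\bigotimes_k\T_k$. As a function of its gate angles, a quantum function has the form~\cite{SSE}
\begin{equation}
f(x)=\mathbf C\cdot\bigotimes_{k=1}^L\mathbf\Phi^{(k)}(x_k)\in\T .
\end{equation}
We normalize the observable to have operator norm at most one, so that $|f|\le1$ everywhere.

The auxiliary points $a^{(k)}_1,\dots,a^{(k)}_M$ of site $k$ are drawn from a distribution $\nu_k$, all independently. We write $\mu_k$ for their empirical distribution, and set $\nu=\bigotimes_k\nu_k$ and $\mu=\bigotimes_k\mu_k$. Subscripts, as in $\mu_{\le k}$, indicate partial products. For a probability measure $\pi$, we put $\|h\|_\pi^2=\E_\pi|h|^2$.

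The sampling distributions enter through a single number $\kappa$, chosen such that $\E_{\nu_k}[\mathbf\Phi^{(k)}\mathbf\Phi^{(k)\top}]\succeq I/\kappa$ for all $k$. Taking the trace gives $3\le\dim\T_k\le\kappa$. Moreover,
\begin{equation}\label{eq:kappa}
|h(t)|^2\le\kappa\|h\|^2_{\nu_k}\quad\text{for all }h\in\T_k,\ t\in\R,
\qquad
\|\mathbf C\|_2\le\kappa^{L/2}\|f\|_\nu\quad\text{for all }f\in\T .
\end{equation}
Suppose that the numbers $0,\pm\omega^{(k)}_j$ are $\gamma$-separated at each site. Two choices of $\nu_k$ are then of interest.

\smallskip\noindent\textbf{Uniform sampling}: For $\nu_k=\mathrm{Unif}[0,P]$ with $P>2\pi/\gamma$, one can take $\kappa=C_{\max}(D+1)$, where $C_{\max}=2P/(P-2\pi/\gamma)$. This is shown in Appendix~C of Ref.~\cite{SSE}.

\smallskip\noindent\textbf{Tapered sampling}: Let $\nu_k$ be the law of a sum of $r=\lceil\log_2(8L)\rceil$ independent uniform variables on $[0,4/\gamma]$. Then $|\E_{\nu_k} e^{i\xi t}|\le(\gamma/(2|\xi|))^r$. In each row of the Gram matrix of the complex exponentials, the off-diagonal moduli therefore sum to at most $2\sum_{j\ge1}(2j)^{-r}\le1/(2L)$. By Gershgorin's theorem, after passing to sines and cosines, one can take
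\begin{equation}\label{eq:taper}
\kappa=\frac{2(D+1)}{1-1/(2L)},\qquad\text{so that}\qquad\kappa^{L/2}\le\sqrt2\,\bigl(2(D+1)\bigr)^{L/2}.
\end{equation}

\subsection{The inversion step}

Let $\mathbf F$ be the tensor of values of $f$ on the grid, and let $\tilde{\mathbf F}$ be an MPS approximating it. We call
\begin{equation}
M^{-L/2}\|\mathbf F-\tilde{\mathbf F}\|_2
\end{equation}
the \textit{grid error}. It is the root-mean-square error per entry. FTCI outputs $\tilde{\mathbf C}=\tilde{\mathbf F}\cdot\bigotimes_k(V^{(k)})^+$, where the design matrix $V^{(k)}$ has columns $\mathbf\Phi^{(k)}(a^{(k)}_j)$. We denote the corresponding function by $g\in\T$. On the grid, $g$ is the orthogonal projection of $\tilde{\mathbf F}$ onto a space that contains $\mathbf F$. A grid error of at most $\eps$ thus implies
\begin{equation}\label{eq:fg}
\|f-g\|_\mu\le\eps .
\end{equation}

In this notation, Theorem~1 of Ref.~\cite{SSE} reads as follows. For uniform sampling, $0<\theta\le\sqrt3-1$ and $M\ge2\kappa\theta^{-2}\log((2D+1)L/\delta)$, with probability at least $1-\delta$,
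\begin{equation}\label{eq:old}
\|\mathbf C-\tilde{\mathbf C}\|_2\le(1-\theta)^{-L/2}\,\kappa^{L/2}\,\eps .
\end{equation}
The factor $\kappa^{L/2}$ converts function norms into coefficient norms, as in Eq.~\eqref{eq:kappa}. The factor $(1-\theta)^{-L/2}$ is the amplification incurred in passing from the grid to the distribution $\nu$. Keeping it bounded requires $\theta=O(1/L)$, and hence $M\gtrsim DL^2$.

\section{Damped inversion}\label{sec:damped}

\subsection{The algorithm}

The inputs are $\tilde{\mathbf F}$, the auxiliary points, and an upper bound $\eps>0$ on the grid error. We assume that the design matrices have full row rank, which holds on the event considered in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Compute $g$ by applying the pseudoinverses, as in FTCI.
\item Bring $g$ into left-canonical form with respect to the grid. That is, write $g(x)=A_1(x_1)\cdots A_L(x_L)$, where the matrix $A_k$ has entries in $\T_k$ and $\E_{\mu_k}[A_k^\top A_k]=I$ for $k<L$. Set
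\begin{equation}
U_k=A_1\cdots A_k,\qquad W_k=A_{k+1}\cdots A_L,\qquad\Lambda_k=\E_{\mu_{>k}}[W_kW_k^\top],
\end{equation}
with $U_0=W_L=1$. Here $U_k$ is a row vector and $W_k$ is a column vector.
\item Starting from $Q_{L-1}=\eps^2I$, compute for $k=L-1,\dots,1$
\begin{equation}\label{eq:riccati}
R_k=\Lambda_k(\Lambda_k+Q_k)^{-1},\qquad Q_{k-1}=\eps^2I+\E_{\nu_k}\bigl[A_kR_kQ_kA_k^\top\bigr].
\end{equation}
\item Output the function
\begin{equation}
\hat f(x)=A_1(x_1)\,R_1\,A_2(x_2)\,R_2\cdots R_{L-1}\,A_L(x_L),
\end{equation}
and its coefficient MPS $\hat{\mathbf C}$.
\end{enumerate}
The matrix $R_kQ_k$ is the parallel sum of $\Lambda_k$ and $Q_k$, so it is symmetric and positive semidefinite. Hence $Q_k\succeq\eps^2I$ and all inverses exist. If $\tilde{\mathbf F}$ has bond dimension at most $\chi$, then so does $\hat{\mathbf C}$. Given orthonormal bases of each $\T_k$ for $\mu_k$ and $\nu_k$, steps 2--4 take $O(LD\chi^2(\chi+D))$ operations.

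\subsection{A key idea: From error propagation to optimal control}

Evaluating $g$ from left to right propagates a row vector by $u_k=u_{k-1}A_k(x_k)$. On the grid its mean square stays bounded, but off the grid it may grow exponentially. We allow a correction at each bond, and charge for it according to its effect on the grid. Concretely, let $u_0=1$, and let $u_k(x_1,\dots,x_k)$ for $1\le k<L$ be arbitrary square-integrable row vectors. Define
\begin{equation}\label{eq:cost}
s_k=u_{k-1}A_k-u_k,\qquad J(u)=\sum_{k=1}^{L-1}\E_\nu\bigl[\eps^2|u_k|^2+s_k\Lambda_ks_k^\top\bigr].
\end{equation}
Minimizing $J$ is a linear-quadratic regulator problem~\cite{Kalman}, and Eq.~\eqref{eq:riccati} is its Riccati recursion. The optimal correction is linear in the current vector, which is why the bond dimension does not grow.

\begin{lemma}[Optimality of the damping]\label{lem:lqr}
The sequence $u_k=u_{k-1}A_kR_k$ minimizes $J$.
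\end{lemma}

\begin{proof}
For any sequence $u$, put $p=u_{k-1}A_k$ and complete the square:
\begin{equation}
s_k\Lambda_ks_k^\top+u_kQ_ku_k^\top=pR_kQ_kp^\top+(u_k-pR_k)(\Lambda_k+Q_k)(u_k-pR_k)^\top .
\end{equation}
The mean of $pR_kQ_kp^\top$ over $x_k$ is $u_{k-1}(Q_{k-1}-\eps^2I)u_{k-1}^\top$. Taking expectations and summing over $k$, we find that $J(u)$ equals $Q_0-\eps^2$ plus the expectations of the last terms. These are nonnegative, and they vanish for the stated sequence.
\end{proof}

\section{Error analysis}\label{sec:error}

We can now state our main result. Logarithms are natural unless indicated otherwise.

\begin{theorem}[Linear inversion-error bound]\label{thm:main}
Let $\eps,\delta\in(0,1)$, and let $f\in\T$ satisfy $|f|\le1$. Draw $M=mT$ auxiliary points per site, where $m$ and $T$ are integers with
\begin{equation}\label{eq:M}
m\ge2^{13}\kappa\log(1+\eps^{-2}),\qquad T\ge2^{10}\log^2\frac{2\kappa L}{\eps\delta}.
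\end{equation}
Then the following holds with probability at least $1-\delta$. For every $\chi\geq1$, and every MPS $\tilde{\mathbf F}$ with bond dimension at most $\chi$ and grid error at most $\eps$, the damped inversion satisfies
\begin{equation}\label{eq:main}
\|f-\hat f\|_\nu\le416\,L(\chi+1)\,\eps,
\qquad
\|\mathbf C-\hat{\mathbf C}\|_2\le416\,L(\chi+1)\,\kappa^{L/2}\,\eps .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. Compared with Eq.~\eqref{eq:old}, the factor $(1-\theta)^{-L/2}$ has been replaced by $O(L\chi)$, with $M=O(\kappa\log^3(\kappa L/(\eps\delta)))$ points from the same distribution. The tensor $\tilde{\mathbf F}$ may depend arbitrarily on the grid and on the measurement outcomes, so the theorem covers shot noise and any pivoting strategy. The target need not have small bond dimension, and none of its singular values enter.

For uniform sampling, $\kappa^{L/2}$ still contains the exponential factor $(C_{\max}/2)^{L/2}$, caused by the sharp edges of the sampling window. Equation~\eqref{eq:taper} removes this factor too.

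\begin{corollary}[Coefficient error for tapered sampling]
With tapered sampling, Theorem~\ref{thm:main} applies with $M=O(D\log^3(2DL/(\eps\delta)))$ points per site, all in an interval of length $O(\gamma^{-1}\log L)$, and it gives
\begin{equation}
\|\mathbf C-\hat{\mathbf C}\|_2\le600\,L(\chi+1)\,\bigl(2(D+1)\bigr)^{L/2}\eps .
\end{equation}
\end{corollary}

The remaining factor $(2(D+1))^{L/2}$ reflects the normalization of $\mathbf\Phi^{(k)}$. It is present even for exactly orthogonal designs.

The probabilistic ingredient of Theorem~\ref{thm:main} is a comparison of $\mu$ with $\nu$ in which the number of sites does not appear.

\begin{proposition}[Dimension-free comparison of Gram matrices]\label{prop:gram}
Let $v:\R^\ell\to\R^n$ have coordinates in $\T_1\otimes\dots\otimes\T_\ell$, with $|v|\le1$ everywhere, and write $S_\pi=\E_\pi[vv^\top]$. Let $\eps\in(0,1)$ and $M=mT$, with $m$ as in Eq.~\eqref{eq:M} and $T\ge4$. Then, except with probability at most $\eps^{-2}/\sinh^2(\sqrt T/32)$,
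\begin{equation}\label{eq:gram}
\Tr\bigl[S_\nu(S_\mu+\eps^2I)^{-1}\bigr]\le\max\Bigl\{4,\;32\Tr\bigl[S_\mu(S_\mu+\eps^2I)^{-1}\bigr]\Bigr\}.
\end{equation}
Here $\mu$ and $\nu$ are the products over these $\ell$ sites.
\end{proposition}

We prove this in Appendix~\ref{app:gram}. In words, $v$ at a fresh input is, on average, close to a combination of its values on the grid with small coefficients. This holds although a grid of $M^\ell$ points is built from only $M\ell$ independent samples.

\section{Limits of stable inversion}\label{sec:limits}

In this section, we ask whether the damping is needed and how far Theorem~\ref{thm:main} is from optimal. We use integer frequencies and $\nu_k=\mathrm{Unif}[0,4\pi]$, so that $\kappa=2(D+1)$. Both statements are proved in Appendix~\ref{app:limits}.

\subsection{Can better points replace the damping?}

\begin{proposition}[The pseudoinverse is unstable on every small grid]\label{prop:pinv}
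Let every site have the $D=3n-1$ frequencies $\Omega=\{1,\dots,2n\}\cup\{3n,4n,\dots,(n+1)n\}$. Take any grid with $M\le n^2/100$ points per site whose design matrices have full row rank. Then, for $f=0$, there is a tensor $\tilde{\mathbf F}$ with bond dimension one and grid error $\eps$ such that
\begin{equation}
\|f-g\|_\nu\ge\eps\exp\Bigl(\frac L{30}\sqrt{\frac nM}\Bigr).
\end{equation}
\end{proposition}

Polynomial amplification with the pseudoinverse therefore requires $M\gtrsim D\min\{L^2/\log^2L,\,D\}$. For example, let $n=L$, let $\eps$ and $\delta$ be inverse polynomial in $L$, and take the smallest $M$ allowed in Theorem~\ref{thm:main}. The pseudoinverse then amplifies some errors by $\exp(cL/\log^{3/2}L)$, for a constant $c>0$, on every such grid. On a random grid, the damped inversion amplifies errors of the same kind by $O(L)$.

\subsection{How much amplification is unavoidable?}

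Consider any measurable rule that maps the grid and $\tilde{\mathbf F}$ to a function $\hat f$. For given $\chi$ and $\eps$, we say that it \textit{achieves amplification $\Gamma$} if the following holds for each $f\in\T$ with $|f|\le1$. With probability at least $9/10$ over the random grid, every $\tilde{\mathbf F}$ with bond dimension at most $\chi$ and grid error at most $\eps$ yields $\|f-\hat f\|_\nu\le\Gamma\eps$.

\begin{proposition}[Lower bound for all reconstruction rules]\label{prop:all}
Let every dictionary contain the frequency $1$. Let $j\ge0$ be an integer, $r=2j+1$, and let $L\ge16r^2$ be a multiple of $r$. For $\chi=2L^j$ and $\eps\le L^{-3r}$, a rule can achieve amplification $\Gamma$ only if
\begin{equation}
\Gamma\ge\frac{\chi\sqrt L}{4\,(4rM)^{r/2}} .
\end{equation}
\end{proposition}

For fixed $j$ and $D$, and $\eps=L^{-3r}$, Theorem~\ref{thm:main} uses $M=O(\log^3L)$. The best possible amplification then lies between $\chi\sqrt L/\mathrm{polylog}(L)$ and $O(\chi L)$. Since $j$ is arbitrary, the exponent of $\chi$ in Theorem~\ref{thm:main} cannot be lowered, even at the price of a larger fixed power of $L$.

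\section{Comparison to existing methods}\label{sec:comparison}

\subsection{Methods based on the choice of points}

Equation~\eqref{eq:old} is a tensor product of one-dimensional norm discretization inequalities, which are well understood. Building on Batson, Spielman and Srivastava~\cite{BSS}, Chkifa, Dolbeault, Krieg and Ullrich construct equally weighted points~\cite[Proposition~8]{CDKU} for which the pseudoinverse has amplification at most $(1-\sqrt{(2D+1)/M})^{-L}$. For integer frequencies, exact discretization is possible with $O(D^2)$ weighted points~\cite{BKPSU}, and with $O(D^4)$ equally weighted points by a theorem of Kane~\cite{Kane}. Bartel~\cite{Bartel} gives lower bounds for two-sided discretization in general function spaces.

These results hold for all targets at once, and on sufficiently large grids they give constant amplification. By Proposition~\ref{prop:pinv}, no choice of points makes the pseudoinverse stable at the grid size of Theorem~\ref{thm:main}. To our knowledge, Theorem~\ref{thm:main} is the first polynomial bound for general dictionaries at that size.

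\subsection{Methods based on further queries}

Qin et al.~\cite{Qin} bound the error of noisy TCI in terms of condition parameters of the chosen submatrices. Their result concerns the grid error, and can be combined with ours. Haberstich, Nouy and Perrin~\cite{HNP} learn tree tensor networks from adaptively placed samples, with constants that are exponential in the depth of the tree. Liu and Moitra~\cite{LM} and Golowich, Liu and Shetty~\cite{GLS} learn low-rank sequence models from queries. They avoid exponential error growth by using convex optimization to keep the coefficients of a propagated state bounded, and this idea is a precursor of Eq.~\eqref{eq:cost}. These learners draw inputs from the distribution on which they are assessed, or adapt their queries to it. In our setting, only an approximation on one fixed grid is available.

\section{Discussion and outlook}

We have shown that the inversion step of FTCI can be made stable on grids whose size per gate is linear in $D$ and polylogarithmic in everything else. An inverse-polynomial grid error at polynomial bond dimension is then enough to learn the function in mean square.

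The scope of the result should be kept in mind. Unlike Eq.~\eqref{eq:old}, it uses that the target is bounded and fixed before the grid is drawn. Both hold in FTCI. It also needs an upper bound on the grid error, and it does not assert that TCI attains a small one. The error is measured under $\nu$, so other input distributions, such as those produced by correlated pre-processing functions, are not covered. The numerical constants are large, and we have not tried to optimize them.

Two questions remain open. The first is whether the amplification can be lowered to $\chi\sqrt L$. The second is whether a single logarithm suffices in the number of auxiliary points.

\appendix

\section{Proof of Proposition~\ref{prop:gram}}\label{app:gram}

We split the $M$ points of each site into $T$ blocks of size $m$. Choosing one block per site gives a \textit{subgrid}, and $\mu$ is the average of the uniform distributions on the $T^\ell$ subgrids. We first study one subgrid, and then the average.

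\subsection{Entropy contraction on a subgrid}

\begin{lemma}[One subgrid]\label{lem:entropy}
Let $H=\sum_iw_iw_i^\top$ be a finite sum, where the $w_i$ are vectors with coordinates in $\T_1\otimes\dots\otimes\T_\ell$, and suppose that $\Tr H\le N$ everywhere. Put $\sigma=\E_\nu H$ and $\tau=\Tr\sigma$. Let $\pi=\bigotimes_k\pi_k$ be the uniform distribution on a random grid with $m$ points per site. Then, for every random symmetric matrix $Y$ with $\|Y\|\le1$, possibly depending on $\pi$, and every $\lambda\in(0,1]$,
\begin{equation}
\E\Tr[Y(\E_\pi H-\sigma)]\le\frac{2\kappa\log(1+N)}{\lambda m}\,\tau+\lambda\bigl(\tau+\E\Tr Y^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $A,B\succ0$, let $\phi(A)=\Tr[A\log A]$ and $\Dv(A\|B)=\Tr[A(\log A-\log B)-A+B]$. The relative entropy $\Dv$ is nonnegative and jointly convex~\cite{Carlen}. Taylor's formula for $\phi$ gives
\begin{equation}
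\Dv(A\|B)=\int_0^1(1-s)\,q_{B+s(A-B)}(A-B)\,ds,\qquad q_B(X)=\int_0^\infty\Tr\bigl[X(B+r)^{-1}X(B+r)^{-1}\bigr]dr .
\end{equation}
The quadratic form $q_B$ is decreasing in $B$, and $q_{cB}=q_B/c$. Since $B+s(A-B)\succeq(1-s)B$, we obtain the following comparison, which we take from Gao and Rouz\'e~\cite{GR}:
\begin{equation}\label{eq:GR}
\Dv(A\|B)\le q_B(A-B),\qquad\text{and}\qquad q_B(A-B)\le2\kappa\,\Dv(A\|B)\quad\text{if }A\preceq\kappa B .
\end{equation}

Define $H_k(x_1,\dots,x_k)=I+\E_{\nu_{>k}}H$ and $Z_k=\E_{\pi_{\le k}}H_k$. Both sequences are martingales, the first in the variables $x_k\sim\nu_k$ and the second in the $\pi_k$. Given $\pi_{<k}$, the matrix $Z_k$ is the average of $m$ independent copies of $X(a)=\E_{\pi_{<k}}H_k(\cdot,a)$, with $a\sim\nu_k$. The mean of $X(a)$ is $Z_{k-1}$. Applying Eq.~\eqref{eq:kappa} in the variable $x_k$ to the functions $e^\top w_i$, for any vector $e$, shows that $X(a)\preceq\kappa Z_{k-1}$. Hence
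\begin{equation}
\E\,\Dv(Z_k\|Z_{k-1})\le\frac1m\,\E\,q_{Z_{k-1}}(X-Z_{k-1})\le\frac{2\kappa}m\,\E\,\Dv(X\|Z_{k-1})\le\frac{2\kappa}m\,\E_\nu\Dv(H_k\|H_{k-1}).
\end{equation}
The first two steps use Eq.~\eqref{eq:GR}. The last uses joint convexity and $\E\pi_{<k}=\nu_{<k}$.

By the martingale property, $\E\,\Dv(Z_k\|Z_{k-1})=\E\phi(Z_k)-\E\phi(Z_{k-1})$, and likewise for $H_k$. Summing over $k$ gives
\begin{equation}\label{eq:entropy}
\E\,\Dv(Z_\ell\|Z_0)\le\frac{2\kappa}m\bigl(\E_\nu\phi(I+H)-\phi(I+\sigma)\bigr)\le\frac{2\kappa}m\,\tau\log(1+N),
\end{equation}
where we used $x\le(1+x)\log(1+x)\le x+x\log(1+x)$ for $x\ge0$.

Finally, expand $\Dv(Z_\ell\|\exp(\log Z_0+\lambda Y))\ge0$. The Golden--Thompson inequality $\Tr e^{A+B}\le\Tr[e^Ae^B]$ and the bound $e^{\lambda Y}\preceq I+\lambda Y+\lambda^2Y^2$ then give
\begin{equation}
\lambda\Tr[Y(Z_\ell-Z_0)]\le\Dv(Z_\ell\|Z_0)+\lambda^2\Tr[Z_0Y^2].
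\end{equation}
Since $Z_\ell-Z_0=\E_\pi H-\sigma$ and $\Tr[Z_0Y^2]\le\Tr Y^2+\tau$, the claim follows from Eq.~\eqref{eq:entropy}.
\end{proof}

\subsection{Concentration over subgrids}

\begin{lemma}[Matrix concentration on product grids]\label{lem:conc}
Let $T\ge4$. Let $y_{k,j}$, for $k\in[\ell]$ and $j\in[T]$, be independent random variables whose laws depend only on $k$. Let $Y$ be a symmetric matrix function of $\ell$ arguments with $0\preceq Y\preceq I$ and $\Tr Y\le N$. Let $Z$ be the average of $Y(y_{1,j_1},\dots,y_{\ell,j_\ell})$ over $\mathbf j\in[T]^\ell$. Then
\begin{equation}
\mathbb P\bigl(\|Z-\E Z\|\ge1/4\bigr)\le\frac N{2\sinh^2(\sqrt T/32)} .
\end{equation}
\end{lemma}

\begin{proof}
For $i=(k,j)$, let $Y_i$ be the average over those $\mathbf j$ with $j_k=j$, and let $Z_i$ be the average over the others. Then $Z_i$ does not depend on $y_i$, and $Z-Z_i=(Y_i-Z)/(T-1)$. For uniformly random $\mathbf j$, the matrices $Y_{(k,j_k)}-Z$ are independent and centered. Averaging the square of $Y-\sum_k(Y_{(k,j_k)}-Z)$ over $\mathbf j$ therefore shows that $T^{-1}\sum_i(Y_i-Z)^2$ is bounded above by the average of $Y^2$, and hence by $Z$. Thus
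\begin{equation}
\sum_i(Z-Z_i)^2\preceq\frac T{(T-1)^2}\,Z\preceq\frac2T\,Z .
\end{equation}

We now symmetrize and apply the hyperbolic sine, following Huang and Tropp~\cite{HT}. Let $X=Z-Z'$, with $Z'$ an independent copy. Let $i$ range over the variables of both copies, define $X_i$ by leaving out variable $i$ as above, and put $\Delta_i=X-X_i$. Then $\|\Delta_i\|\le1/(T-1)$. The matrix $\sum_i\Delta_i^2$ has norm at most $4/T$ and trace at most $4N/T$.

For symmetric $A,B$ and $\Delta=A-B$, we have
\begin{equation}
\|e^A-e^B\|_F\le\tfrac12\bigl(\|e^A\Delta\|_F+\|\Delta e^B\|_F\bigr)\le\|\Delta e^A\|_F+\tfrac12\|\Delta\|\,\|e^A-e^B\|_F .
\end{equation}
The first inequality follows by taking matrix elements between eigenvectors of $A$ and of $B$, and using $|e^a-e^b|\le|a-b|(e^a+e^b)/2$. Hence $\|e^A-e^B\|_F\le2\|\Delta e^A\|_F$ whenever $\|\Delta\|\le1$. Set $\lambda=\sqrt T/8$, and apply this with $A=\pm\lambda X$ and $B=\pm\lambda X_i$ to get
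\begin{equation}
\|\sinh\lambda X-\sinh\lambda X_i\|_F^2\le4\lambda^2\Tr\bigl[\Delta_i^2(I+2\sinh^2\lambda X)\bigr].
\end{equation}
The Efron--Stein inequality states that $\mathrm{Var}(\xi)\le\sum_i\E(\xi-\xi_i)^2$ whenever $\xi_i$ does not depend on variable $i$. We apply it to each entry of $\sinh\lambda X$, which has mean zero by symmetry. For $s=\E\Tr\sinh^2\lambda X$ this yields
\begin{equation}
s\le4\lambda^2\Bigl(\frac{4N}T+\frac{8s}T\Bigr)=\frac N4+\frac s2 ,
\end{equation}
so $s\le N/2$. The map $A\mapsto\Tr\sinh^2A$ is convex, so Jensen's inequality gives $\E\Tr\sinh^2(\lambda(Z-\E Z))\le N/2$. Markov's inequality completes the proof.
\end{proof}

\subsection{Combining the two estimates}

Lemma~\ref{lem:conc} requires bounded matrices. We obtain them by truncating $S_\pi$ relative to a reference matrix, defined in the manner of an M-estimator of scatter~\cite{Maronna}.

\begin{proof}[Proof of Proposition~\ref{prop:gram}]
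Let $\pi$ be the uniform distribution on one subgrid. The parallel sum $S_\pi(S_\pi+\Psi)^{-1}\Psi$ lies between $0$ and $S_\pi$. The continuous map $\Psi\mapsto\eps^2I+2\E[S_\pi(S_\pi+\Psi)^{-1}\Psi]$ therefore preserves the compact convex set $\{\Psi:\eps^2I\preceq\Psi\preceq\eps^2I+2S_\nu\}$. By Brouwer's theorem it has a fixed point $\Psi$, which does not depend on the grid. Define
\begin{equation}
K=\Psi^{-1/2}S_\pi\Psi^{-1/2},\qquad Y=K(K+I)^{-1},\qquad\sigma=\E K,\qquad\tau=\Tr\sigma=\Tr[S_\nu\Psi^{-1}].
\end{equation}
Then $0\preceq Y\preceq I$, $Y\preceq K$ and $\Tr K\le\eps^{-2}$. The fixed-point equation reads
\begin{equation}\label{eq:fixed}
\E Y=\tfrac12\bigl(I-\eps^2\Psi^{-1}\bigr).
\end{equation}

Suppose first that $\tau\ge1$. Put $w=\Psi^{-1/2}v$. We apply Lemma~\ref{lem:entropy} twice, with $N=\eps^{-2}$ and $\lambda=1/64$. By the choice of $m$, the first term of its bound is at most $\tau/64$. The first application is to $H=ww^\top$ and the matrix $Y$, for which $\E\Tr Y^2\le\tau$. The second is to the scalar $H=|w|^2$ and the indicator of the event $\Tr K>\tau$. They give
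\begin{equation}
\E\Tr[Y(K-\sigma)]\le\frac{3\tau}{64},\qquad\E(\Tr K-\tau)_+\le\frac{3\tau}{64}.
\end{equation}
Since $Y=K-YK$ and $\E Y\preceq I/2$, the first bound implies $\E\Tr Y\ge\tau/2-3\tau/64$. Let $\zeta=\min\{1,\Tr Y/\tau\}$. Then $\tau\zeta\ge\Tr Y-(\Tr K-\tau)_+$, and so $\E\zeta\ge1/2-6/64\ge3/8$. If instead $\tau<1$, we set $\zeta=0$.

Now apply Lemma~\ref{lem:conc} to the block-diagonal matrix $Y\oplus\zeta$, with the blocks of points as the variables $y_{k,j}$ and with $N=2\eps^{-2}$. Write a bar for the average over subgrids. Outside an event of the stated probability,
\begin{equation}
\bar Y\succeq\E Y-\tfrac14I,\qquad\bar\zeta\ge\E\zeta-\tfrac14 .
\end{equation}
By Eq.~\eqref{eq:fixed}, we get $\Psi^{-1/2}S_\mu\Psi^{-1/2}=\bar K\succeq\bar Y\succeq\frac14I-\frac12\eps^2\Psi^{-1}$. Thus $\Psi\preceq4(S_\mu+\eps^2I)$, and the left-hand side of Eq.~\eqref{eq:gram} is at most $4\tau$. This settles the case $\tau<1$.

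If $\tau\ge1$, then $\bar\zeta\ge1/8$, and so $\tau\le8\Tr\bar Y$. Moreover, $\Tr Y=\Tr[S_\pi(S_\pi+\Psi)^{-1}]\le\Tr[S_\pi(S_\pi+\eps^2I)^{-1}]$, and the last expression is concave in $S_\pi$. Hence $\Tr\bar Y\le\Tr[S_\mu(S_\mu+\eps^2I)^{-1}]$, which proves Eq.~\eqref{eq:gram}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first define an event that depends only on $f$ and the grid. The rest of the argument is deterministic.

\subsection{The good event}

The matrix Chernoff bound~\cite{Tropp} concerns the average of $M$ independent positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $\kappa$. It states that the smallest eigenvalue is at least $1/2$, except with probability at most $ne^{-M/(8\kappa)}$. We apply it in a $\nu_k$-orthonormal basis of $\T_k$. Except with probability $L\kappa e^{-M/(8\kappa)}\le\delta/2$, we obtain
\begin{equation}\label{eq:local}
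\|h\|^2_{\nu_k}\le2\|h\|^2_{\mu_k}\qquad\text{for all }k\text{ and all }h\in\T_k .
\end{equation}

Next, fix a cut $1\le k<L$, and write the input as $(x,y)$, where $x$ holds the first $k$ angles. Condition on the points of the first $k$ sites, and apply Proposition~\ref{prop:gram} on the remaining sites to $v(y)=f(\cdot,y)\in L^2(\mu_{\le k})$. This vector has norm at most one. Do the same with the two sides exchanged. By Eq.~\eqref{eq:M}, we have $\sinh(\sqrt T/32)\ge\kappa L/(2\eps\delta)$. The $2(L-1)$ applications thus fail with total probability at most $8\delta^2/(\kappa^2L)\le\delta/2$. From now on, we assume that they all succeed and that Eq.~\eqref{eq:local} holds.

\subsection{Leaving the grid on one side of a cut}

Let $\tilde{\mathbf F}$ be as in the theorem, and put $d=32(\chi+1)$. Let $F_k$ and $G_k$ be the operators from $L^2(\mu_{>k})$ to $L^2(\mu_{\le k})$ with kernels $f$ and $g$. By Eq.~\eqref{eq:fg}, $\|F_k-G_k\|_F\le\eps$, and $G_k$ has rank at most $\chi$. The singular values $\varsigma_1\geq\varsigma_2\geq\dots$ of $F_k$ therefore satisfy
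\begin{equation}
\sum_i\frac{\varsigma_i^2}{\varsigma_i^2+\eps^2}\le\chi+\eps^{-2}\sum_{i>\chi}\varsigma_i^2\le\chi+1 .
\end{equation}
For $v(y)=f(\cdot,y)$ we have $S_\mu=F_kF_k^*$, so the right-hand side of Eq.~\eqref{eq:gram} is at most $d$. Let $\beta_y=F_k^*(S_\mu+\eps^2I)^{-1}v(y)$. A direct computation gives
\begin{equation}
\|v(y)-F_k\beta_y\|^2+\eps^2\|\beta_y\|^2=\eps^2\bigl\langle v(y),(S_\mu+\eps^2I)^{-1}v(y)\bigr\rangle .
\end{equation}
By Eq.~\eqref{eq:gram}, the mean of this quantity over $y\sim\nu_{>k}$ is at most $d\eps^2$.

Define the column vector $z_k(y)=\E_{\mu_{>k}}[W_k\beta_y]$, so that $G_k\beta_y=U_kz_k(y)$, and set $e_k=f-U_kz_k$. Using $\|(F_k-G_k)\beta_y\|\le\eps\|\beta_y\|$ and the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:right}
\|e_k\|^2_{\mu_{\le k}\otimes\nu_{>k}}\le2d\eps^2,\qquad\E_{\nu_{>k}}|sz_k|^2\le d\,s\Lambda_ks^\top\quad\text{for every row vector }s.
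\end{equation}
We also set $z_0=f$ and $z_L=1$. Then $e_0=0$ and $e_L=f-g$, so the first bound holds for all $0\le k\le L$.

Exchanging the two sides gives coefficients $\alpha_x\in L^2(\mu_{\le k})$ in place of $\beta_y$. Define the row vector $u^\circ_k(x)=\E_{\mu_{\le k}}[\alpha_xU_k]$, and set $e_k^\circ=f-u_k^\circ W_k$. The entries of $U_k$ are orthonormal on the grid, so $|u_k^\circ(x)|\le\|\alpha_x\|$. Hence
\begin{equation}\label{eq:left}
\|e^\circ_k\|^2_{\nu_{\le k}\otimes\mu_{>k}}\le2d\eps^2,\qquad\|u^\circ_k\|_\nu^2\le d .
\end{equation}
With $u_0^\circ=1$ and $e_0^\circ=f-g$, this holds for all $0\le k<L$.

\subsection{Bounding the cost and the error}

The sequence $u^\circ$ depends on $f$ and is unknown to the algorithm, but it shows that the optimal cost is small. Its corrections $s_k^\circ=u^\circ_{k-1}A_k-u^\circ_k$ satisfy $s_k^\circ W_k=e_k^\circ-e^\circ_{k-1}$. As a function of $x_k$, the residual $e^\circ_{k-1}$ lies in $\T_k$, so Eq.~\eqref{eq:local} lets us replace $\nu_k$ by $\mu_k$ at that single site. Together with Eq.~\eqref{eq:left}, this gives
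\begin{equation}
\E_\nu\bigl[s_k^\circ\Lambda_ks_k^{\circ\top}\bigr]=\|e_k^\circ-e_{k-1}^\circ\|^2_{\nu_{\le k}\otimes\mu_{>k}}\le2\,(2d\eps^2)+2\,(4d\eps^2)=12d\eps^2 .
\end{equation}
Let $u_k=A_1R_1\cdots A_kR_k$ be the damped sequence, with corrections $s_k$. By Lemma~\ref{lem:lqr},
\begin{equation}\label{eq:J}
\eps^2+J(u)\le\eps^2+J(u^\circ)\le13Ld\eps^2 .
\end{equation}

Similarly, for $1\le k\le L$, put $r_k=z_{k-1}-A_kz_k$. Then $U_{k-1}r_k=e_k-e_{k-1}$, and $e_k$ lies in $\T_k$ as a function of $x_k$. The orthonormality of the entries of $U_{k-1}$, together with Eqs.~\eqref{eq:local} and~\eqref{eq:right}, gives
\begin{equation}\label{eq:r}
\|r_k\|_\nu^2=\|e_k-e_{k-1}\|^2_{\mu_{<k}\otimes\nu_{\ge k}}\le12d\eps^2 .
\end{equation}

Set $u_L=u_{L-1}A_L=\hat f$ and $s_L=0$. For each $k$ we have $u_{k-1}z_{k-1}-u_kz_k=u_{k-1}r_k+s_kz_k$. Summing over $k$ yields
\begin{equation}
f-\hat f=\sum_{k=1}^Lu_{k-1}r_k+\sum_{k=1}^{L-1}s_kz_k .
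\end{equation}
In every product, the two factors depend on disjoint sets of variables. Equations~\eqref{eq:right} and~\eqref{eq:r}, followed by the Cauchy--Schwarz inequality and Eq.~\eqref{eq:J}, now give
\begin{align}
\|f-\hat f\|_\nu&\le\sqrt{12d}\,\sum_{k=0}^{L-1}\eps\|u_k\|_\nu+\sqrt d\,\sum_{k=1}^{L-1}\bigl(\E_\nu[s_k\Lambda_ks_k^\top]\bigr)^{1/2}\nonumber\\
&\le\sqrt{13Ld}\,\sqrt{\eps^2+J(u)}\;\le\;13Ld\,\eps\;=\;416\,L(\chi+1)\,\eps .
\end{align}
The coefficient bound follows from Eq.~\eqref{eq:kappa}, since $f-\hat f\in\T$. \qed

\section{Proofs of the lower bounds}\label{app:limits}

\subsection{Proof of Proposition~\ref{prop:pinv}}

Consider one site, with empirical distribution $\mu$. Full row rank implies $M>n$, so $\theta:=\frac1{15}\sqrt{n/M}\le\frac1{15}$. Suppose that $\|h\|_\mu^2\ge(1-\theta)\|h\|_\nu^2$ for all $h$ in the dictionary span. By taking real and imaginary parts, the same holds in the complex span. We derive a contradiction.

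Let $u(t)=(e^{it},\dots,e^{int})^\top$, $G=\E_\mu[uu^*]$, $z=1-2\theta$ and $R=(G-zI)^{-1}$. Then $0\prec R\preceq I/\theta$ and $\Tr G=n$. By Jensen's inequality for $x/(x-z)$, and by the identity $x^2/(x-z)=x+z+z^2/(x-z)$,
\begin{equation}
\Tr[GR]\ge\frac n{2\theta},\qquad\Tr[G^2R]\le\frac{2n}\theta .
\end{equation}

For integers $-n^2<\xi\le n^2+n$, put $b_\xi=\E_\mu[e^{-i\xi t}u]$. If $\xi>n$, shift the set $\{1,\dots,n,\xi\}$ upwards by less than $n$, until $\xi$ becomes a multiple of $n$. The shifted set lies in $\Omega$. If $\xi\le0$, the reflection $r\mapsto n+1-r$ shows that a translate lies in $-\Omega$. Translating the frequencies does not change their Gram matrix, so in both cases this matrix is at least $zI$. Its Schur complement gives $b_\xi^*Rb_\xi\le2\theta$. The remaining vectors $b_1,\dots,b_n$ are the columns of $G$. Therefore
\begin{equation}
\sum_\xi b_\xi^*Rb_\xi\le4n^2\theta+\frac{2n}\theta .
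\end{equation}

Let $B=n^2$, and consider the Fej\'er kernel $\sin^2(Bt/2)/(B^2\sin^2(t/2))$. It has degree $B-1$ and mean $1/B$, and it exceeds $2/5$ for $|t|\le\pi/B$. Its $B$ translates by multiples of $2\pi/B$ sum to one. For each auxiliary point, select a translate with nearest center, and let $\psi$ be the sum of the distinct selected translates. Then $0\le\psi\le1$, $\E_\nu\psi\le M/n^2$, and $\psi\ge2/5$ at all auxiliary points.

Expand $\psi u=\sum_\xi c_\xi e^{i\xi t}$, where $\xi$ stays in the range above. By Parseval's identity, $\sum_\xi c_\xi^*Rc_\xi=\E_\nu[\psi^2u^*Ru]\le M/(n\theta)$. On the other hand,
\begin{equation}
\sum_\xi c_\xi^*Rb_\xi=\E_\mu[\psi\,u^*Ru]\ge\frac25\Tr[GR]\ge\frac n{5\theta}.
\end{equation}
The Cauchy--Schwarz inequality now gives
\begin{equation}
\frac1{25}\le\frac{4M\theta^2}n+\frac{2M}{n^2}\le\frac4{225}+\frac1{50}<\frac1{25},
\end{equation}
a contradiction.

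Each site thus has a function $h_k\in\T_k$ with $\|h_k\|_{\mu_k}=1$ and $\|h_k\|^2_{\nu_k}\ge(1-\theta)^{-1}\ge e^\theta$. Let $\tilde{\mathbf F}$ consist of the grid values of $\eps\prod_kh_k(x_k)$. The pseudoinverse returns this product, whose norm is at least $\eps e^{L\theta/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:all}}

Let $\xi_k=\sqrt2\cos x_k$, and let $\mathcal P\subset\T$ be the span of the monomials $\prod_{k\in S}\xi_k$ with $|S|\le r$. These are orthonormal under $\nu$, and their number is $p\le(L+1)^r$. At any cut, each monomial has degree at most $j$ on at least one side, and each side has at most $L^j$ monomials of such degree. All elements of $\mathcal P$ therefore have bond dimension at most $\chi$. Let $\mathcal B\subset\mathcal P$ be the ball of radius $\rho=(2^rp)^{-1/2}$ in the norm $\|\cdot\|_\nu$. Its elements are bounded by one. We normalize volume so that $\mathcal B$ has volume one.

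Suppose that a rule achieves amplification $\Gamma$. For a given grid, let $\mathcal W\subseteq\mathcal B$ be the set of targets for which its guarantee holds. By Fubini's theorem and Markov's inequality, $\mathcal W$ has volume at least $3/5$ with probability at least $3/4$.

Split the sites into $r$ groups of size $n=L/r$. Let $b_k=\E_{\mu_k}\xi_k$, and let $B_s$ be the sum of $b_k^2$ over group $s$. Since $\E b_k^2=1/M$ and $\E b_k^4\le3/M^2$, Chebyshev's inequality gives $\mathbb P(B_s<n/(2M))\le8/n$. As $8r/n\le1/2$, there is a grid for which $\mathcal W$ has volume at least $3/5$ and $B_s\ge n/(2M)$ for all $s$. For this grid, define
\begin{equation}
h=\eps\prod_{s=1}^r\Bigl(\frac1{\sqrt{2B_s}}\sum_{k\in\text{group }s}b_k(\xi_k-b_k)\Bigr)\in\mathcal P .
\end{equation}
Under $\mu$, the functions $\xi_k-b_k$ are independent and centered, with variance at most $2$. Hence $\|h\|_\mu\le\eps$. Under $\nu$, we have $\|h\|_\nu^2=\eps^2\prod_s\frac{1+B_s}2$. Using $B_s\le2n$, $\eps\le L^{-3r}$ and $L\ge16$, we obtain
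\begin{equation}
\eps\Bigl(\frac n{4M}\Bigr)^{r/2}\le\|h\|_\nu\le\eps(L+1)^{r/2}\le\frac\rho{6p}.
\end{equation}
The sets $\mathcal W$ and $\mathcal W-h$ thus lie in a common ball of volume at most $e^{1/6}<6/5$, and so they intersect. Pick $f$ such that both $f$ and $f+h$ lie in $\mathcal W$. The grid values of $f$ are an admissible input for both targets, so the output on this input is within $\Gamma\eps$ of both. Hence $2\Gamma\eps\ge\|h\|_\nu$. Substituting $n=L/r$ and $L^{r/2}=\chi\sqrt L/2$ gives the claim. \qed

\end{document}
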